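\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{A Direct Counting Approach for Partial Haar Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A few spectral coefficients seldom identify a Boolean function, and their worth
as evidence depends on how many functions share them.  Thornton recently showed
that, for any set of modified-Haar coefficients of a truth table of length
$N=2^n$, a tree recursion yields this number in $O(N\log^2 N)$ arithmetic
operations on $N$-bit integers.  His argument passes through a factor graph,
the sum--product algorithm and an unspecified fast convolution.  This paper
proves the whole theorem without citing any of them, by using one fact twice:
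two quantities are determined by their sum and their difference.  Applied to the
halves of a block, the fact gives the recursion.  Applied to the halves of a
polynomial, it gives a classical fast multiplication, which is exact here
because no count reaches the modulus $2^N+1$.  One further step lowers the
bound to $O(N\log N)$ operations on integers of the same length.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{P}{artial} information about a circuit rarely settles which
function it computes.  Each measurement excludes some functions and leaves the
rest.  Those that are left form the \emph{version space}~\cite{mitchell1982},
and counting them tells an analyst how much the measurements have established.

\subsection{The Count as a Measure of Evidence}

In probabilistic equivalence checking the measurements are modified-Haar
coefficients.  Thornton, Drechsler and G\"unther~\cite{tdg2002} based the
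confidence of such a check on the number $k(C)$ of Boolean functions that agree
with an observed set $C$ of coefficient values.  Coefficients with nested
supports are dependent, and an efficient general method for $k(C)$ came only
with Theorem~1 of Thornton~\cite{thornton2026}, the main theorem of that paper.
It gives a recursion over the dyadic blocks of a truth table of length $N$, at
a cost of $O(N^2)$ integer operations when evaluated directly and
$O(N\log^2N)$ when accelerated.

\subsection{Two Halvings}

The theorem asserts that a recursion is correct and that it is cheap.  Each
assertion is proved here by cutting something in half.

The first cut is made in a \textbf{block of the truth table}.  The sum of the
block and its Haar coefficient are the sum and the difference of the two half
sums.  Counting pairs of half fillings therefore gives the recursion at once,
with no graphical model and no inference theorem.

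The second cut is made in a \textbf{polynomial}.  Its two halves can be
recovered from a weighted sum and difference, which turns one product into two
of half the length.  This is the classical fast Fourier multiplication, and a
paragraph proves the case needed.  There are only $2^N$ Boolean functions, so
the calculation can be done modulo $2^N+1$, where every required weight is a
power of two.

Section~\ref{sec:haar} gives the notation and the earlier work.
Sections~\ref{sec:main} and~\ref{sec:cost} contain the entire proof.  The rest
of Section~\ref{sec:count} improves the cost to $O(N\log N)$ operations on
$N$-bit integers and recovers the known closed forms.  Section~\ref{sec:disc}
compares the two arguments.

\section{The Haar Transform of a Truth Table}
\label{sec:haar}

\subsection{The Modified Haar Transform}

A Boolean function of $n\ge1$ variables is identified with its truth table,
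a list of $N=2^n$ cells holding values $\pm1$.  The whole table is the
\emph{root block} $\rho$.  Every block $v$ of $m\ge2$ cells has a left half $L$
and a right half $R$, which are again blocks.  Write $S(v)$ for the sum of the
entries in $v$.  The modified-Haar coefficients are
\[
H_0=S(\rho),\qquad H_v=S(L)-S(R),
\]
with one $H_v$ for each block of two or more cells.  In~\cite{thornton2026} a
block is named by its level and position $(j,c)$, and $H_v$ is written
$H(j,c)$.

\subsection{Lineage and Past Methods}
\label{sec:lineage}

The closest earlier work is~\cite{thornton2026}.  The theorem, the idea of
classifying fillings by their block sum, and the observation that a known
coefficient forces the split of that sum all come from there.  The same pattern
of computation is older outside switching theory.  Belfore~\cite{belfore1995}
combined divide and conquer with fast convolution to evaluate the reliability
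of threshold systems in $O(N\log^2N)$ operations.  Tarlow et
al.~\cite{tarlow2012} reached that bound for balanced families of nested
cardinality constraints, by belief propagation on auxiliary partial sums.
Their constraints act on the sum of a block, whereas a Haar coefficient acts on
the difference of its halves.

The arithmetic is classical as well.  The description of the fast Fourier
transform by repeated polynomial remainders is due to
Fiduccia~\cite{fiduccia1972}, and the form used below follows
Bernstein~\cite{bernstein2008}.  The use of $2$ as a root of unity modulo
$2^b+1$ appears in Sch\"onhage and Strassen~\cite{ss1971} and in the Fermat
number transform of Agarwal and Burrus~\cite{agarwal1974}.  Storing several
coefficients as the digits of one integer is Kronecker substitution, which the
software of~\cite{thornton2026} applies to whole polynomials.

\section{Counting Functions with Prescribed Coefficients}
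\label{sec:count}

\subsection{The Counting Problem}

Let $C$ assign integer values to an arbitrary subset of the coefficients, and
let $k(C)$ be the number of truth tables that attain all of them.  A block $v$
is \emph{conditioned} if $C$ assigns a value $h_v$ to $H_v$.  It is \emph{free}
if no block $u\subseteq v$ is conditioned.  A filling of $v$ with values $\pm1$
is \emph{admissible} if $H_u=h_u$ for every conditioned block $u\subseteq v$.
A value $h_0$ assigned to $H_0$ plays no part in these three definitions.  The
\emph{census} of $v$ is
\[
g_v(S)=\#\{\text{admissible fillings of $v$ with sum $S$}\}.
\]
For a block of $m$ cells it vanishes outside the $m+1$ arguments
$-m,-m+2,\dots,m$, and in particular at every non-integer.  Likewise
$\binom{m}{w}$ is zero unless $w\in\{0,\dots,m\}$.

An \emph{operation} is an addition, subtraction, comparison, multiplication or
division with remainder on integers of $O(N)$ bits.  Schoolbook
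multiple-precision arithmetic~\cite[Sec.~4.3.1]{knuth} performs each with a
bounded number of operations on $N$-bit integers, so the cost measure is that
of~\cite[Sec.~III-E]{thornton2026}.

\subsection{The General Recursion}
\label{sec:main}

To fill a block, fill its two halves and then check at most one equation.  The
recursion records what this does to the census.

\begin{theorem}[Tree recursion; Thornton~\cite{thornton2026}]
\label{thm:main}
The following hold for every $C$.
\begin{enumerate}
\item[(a)] For a single cell $v$, the census $g_v(S)$ is $1$ at $S=\pm1$ and
$0$ elsewhere.  For a conditioned block $v$ with halves $L$ and $R$,
\begin{equation}
\label{eq:cond}
g_v(S)=g_L\bigl(\tfrac{S+h_v}{2}\bigr)\,g_R\bigl(\tfrac{S-h_v}{2}\bigr),
\end{equation}
and for any other block with halves $L$ and $R$,
\begin{equation}
\label{eq:conv}
g_v(S)=\sum_{S_L+S_R=S}g_L(S_L)\,g_R(S_R).
\end{equation}
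The count $k(C)$ is $g_\rho(h_0)$ if $C$ assigns $h_0$ to $H_0$, and
$\sum_S g_\rho(S)$ otherwise.
\item[(b)] A free block of $m$ cells has $g_v(S)=\binom{m}{(m+S)/2}$.  The
recursion is therefore needed only on the paths from conditioned blocks to the
root.
\item[(c)] Term-by-term evaluation gives $k(C)$ in $O(N^2)=O(4^n)$ operations.
The same recursion can be evaluated exactly in $O(N\log^2N)$ operations.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
Every block properly inside $v$ lies in $L$ or in $R$.  An admissible filling
of $v$ is thus a pair of admissible fillings of $L$ and $R$, subject only to
$S_L-S_R=h_v$ on their sums when $v$ is conditioned.  Counting the pairs with
$S_L+S_R=S$ gives~\eqref{eq:conv}.  The extra equation keeps just the term
$S_L=(S+h_v)/2$, $S_R=(S-h_v)/2$, which is~\eqref{eq:cond}.  The admissible
fillings of $\rho$ are the tables that meet every condition other than the one
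on $H_0$, and $H_0$ is their sum; this gives $k(C)$.

In a free block, and so in a single cell, every filling is admissible.  One
with sum $S$ is a choice of the $(m+S)/2$ cells that hold $+1$.  Every other
block contains a conditioned block, and so lies on its path to the root.
\end{proof}

\subsection{Cost}
\label{sec:cost}

Only~\eqref{eq:conv} is expensive.  Index the census of a block of $m$ cells by
the number $w$ of entries equal to $+1$, and put
\[
P_v(x)=\sum_{w=0}^{m}g_v(2w-m)\,x^w .
\]
Then~\eqref{eq:conv} reads $P_v=P_LP_R$.  The second halving computes this
product.

\begin{lemma}[Exact multiplication by halving]
\label{lem:mult}
Let $b$ and $\ell\le2b$ be powers of two.  Suppose that two integer polynomials
and their product have degree less than $\ell$, and that the coefficients of
the product lie in $[0,2^b]$.  Given a table of the powers of $2$ modulo
$2^b+1$, the product can be found with $O(\ell\log2\ell)$ additions,
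subtractions and multiplications to that modulus.
\end{lemma}

\begin{proof}
Reduction modulo $2^b+1$ and $x^\ell-1$ leaves the product unchanged.  So work
modulo $2^b+1$, where $2^b=-1$ and $2^{-1}=2^{2b-1}$.  We show how to multiply
modulo $x^\ell-2^e$ for any multiple $e$ of $\ell$; the case $e=0$ is the
lemma.

For $\ell=1$ one multiplication suffices.  For $\ell=2r$ put $c=2^{e/2}$, so
that
\[
x^\ell-2^e=(x^r-c)(x^r+c),\qquad -c=2^{e/2+b}.
\]
Since $r$ divides $e/2$ and $b$, both factors are moduli of the same kind.  A
polynomial $U+x^rV$ with $\deg U,\deg V<r$ leaves the remainders $U+cV$ and
$U-cV$.  Their sum $2U$ and difference $2cV$ give back $U$ and $V$ on
multiplication by powers of $2$.  Hence we may take both remainders of each
input, multiply recursively modulo each factor, and recover the result.  The
cost satisfies $T(\ell)\le2T(\ell/2)+O(\ell)$, and so is $O(\ell\log2\ell)$.
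\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Census entries count fillings, so they lie in $[0,2^N]$.  A conditioned block
of $m$ cells takes $O(m)$ operations by~\eqref{eq:cond}.  So does a free block,
by $\binom{m}{w+1}=\binom{m}{w}(m-w)/(w+1)$.  Any other block takes $O(m^2)$
operations term by term, or $O(m\log m)$ by Lemma~\ref{lem:mult} with $b=N$ and
$\ell=2m$.  There are $N/m$ blocks of each size $m=2,4,\dots,N$, so the two
totals are
\[
\sum_m O(Nm)=O(N^2),\quad \sum_m O(N\log m)=O(N\log^2N).
\]
Handling the single cells, marking the free blocks, tabulating the $2N$ powers
of $2$ and summing at the root add $O(N)$.
\end{proof}

The theorem is now proved.  To express its cost in bit operations, recall that
$N$-bit integers can be multiplied, and divided with remainder, in
$O(N\log N\log\log N)$ bit operations~\cite{ss1971,bernstein2008}.  This gives
the $\tilde O(N^2)$ figure quoted in~\cite{thornton2026}.

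\subsection{A Sharper Cost}

The entries of a small census fill only a small part of an $N$-bit operand.
Using the spare room saves a logarithm.

\begin{proposition}[Packed evaluation]
\label{prop:sharp}
For every $C$, the count $k(C)$ can be computed in $O(N\log N)$ operations on
integers of $O(N)$ bits.
\end{proposition}

\begin{proof}
Consider a product $P_v=P_LP_R$ at a block of $m$ cells.  Put $q=N/m$ and
$\beta=2^{m+1}$, and write
\[
P_L=\sum_j A_j(x)\,x^{qj},\qquad P_R=\sum_j B_j(x)\,x^{qj},
\]
with $\deg A_j,\deg B_j<q$.  Then $P_v=\sum_jD_j(x)\,x^{qj}$, where
$D_j=\sum_iA_iB_{j-i}$ has degree less than $2q$ and vanishes for
$j>m/q=m^2/N$.  No coefficient is negative, so those of $D_j$ are bounded by
those of $P_v$, and hence by $2^m$.  They are therefore the base-$\beta$ digits
of $D_j(\beta)$, and $D_j(\beta)<\beta^{2q}\le2^{4N}$.  Moreover
\[
\sum_jD_j(\beta)\,y^j=\Bigl(\sum_jA_j(\beta)\,y^j\Bigr)
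\Bigl(\sum_jB_j(\beta)\,y^j\Bigr).
\]
Apply Lemma~\ref{lem:mult} to this product, with $b=4N$ and with $\ell$ the
first of $1,2,4,\dots$ that exceeds $m^2/N$.  It takes
$O(1+(m^2/N)\log N)$ operations.

Forming all the $A_j(\beta)$ and $B_j(\beta)$ by Horner's rule takes $O(m)$
operations.  So does extracting the digits of every $D_j(\beta)$, up to its
leading digit, and adding them into $P_v$, since each of the $m+1$ coefficients
receives at most two digits.  The $N/m$ blocks of size $m$, including the free
and conditioned ones, thus cost $O(N+m\log N)$ together.  The sum over
$m=2,4,\dots,N$ is $O(N\log N)$, and the remaining work is $O(N)$ as before.
\end{proof}

\subsection{Closed Forms}

The product formulas of~\cite[Theorems~2--4]{thornton2026} are the cases in
which no convolution is needed.

\begin{corollary}[Single coefficients and ancestor-closed sets]
\label{cor:closed}
\leavevmode
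\begin{enumerate}
\item[(a)] If $C$ assigns the value $h$ to one coefficient, supported on $m$
cells, and assigns nothing else, then $k(C)=2^{N-m}\binom{m}{(m+h)/2}$.
\item[(b)] Suppose that $C$ assigns $h_0$ to $H_0$ and that every block
containing a conditioned block is itself conditioned.  Put $S_\rho=h_0$, and at
each conditioned block $v$ put $S_L=(S_v+h_v)/2$ and $S_R=(S_v-h_v)/2$.  Then
\[
k(C)=\prod_{u}\binom{|u|}{(|u|+S_u)/2},
\]
where $u$ runs over the maximal free blocks.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), negating the right half of $v$ permutes its fillings and turns $H_v$
into $S(v)$, while $H_0$ is a block sum already.  Apply
Theorem~\ref{thm:main}(b) and fill the other $N-m$ cells arbitrarily.  For (b),
every block is free or conditioned, so~\eqref{eq:cond} expands $g_\rho(h_0)$
until only free blocks remain.
\end{proof}

The formula for the pair $(H_0,H_\rho)$ is the case of (b) with two factors.

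\subsection{A Worked Example}

Take $N=8$, and require $H_0=0$ and $H_L=H_R=0$ on the two halves of the root.
Corollary~\ref{cor:closed} does not apply, since $H_\rho$ is unobserved.  A
two-cell block has census $1,2,1$ at the sums $-2,0,2$.  By~\eqref{eq:cond},
each half of the root has census $1,4,1$ at the sums $-4,0,4$.
By~\eqref{eq:conv}, $k(C)=1+16+1=18$.  Without the condition on $H_0$ the
halves are independent and the count is $6^2=36$.

\section{Discussion}
\label{sec:disc}

\subsection{What the Proof Removes}

The justification in~\cite[Secs.~III-B to III-E]{thornton2026} first changes
variables from coefficients to block sums.  It then builds a factor graph with
an auxiliary variable at every node, identifies that graph with a tree, and
appeals to the correctness of the sum--product
algorithm~\cite{aji2000,kschischang2001}.  A separate proposition, with three
conditions on a general system of linear constraints, explains why each message
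is indexed by a single integer.  The faster bound is attributed to
sub-quadratic convolution.

None of the inference machinery is needed.  Thornton also describes the
recursion informally as a walk from the leaves to the root, and
Section~\ref{sec:main} shows that one step of that walk can be verified on its
own from the definition of the census.  The change of variables shrinks to
solving two linear equations.  The size of the state needs no analysis, because
a sum of $m$ signs has $m+1$ values.  For the cost, what is required is an
$O(m\log m)$ convolution that is exact and keeps its operands short.  The
modulus $2^N+1$ supplies the speed, the exactness and the operand length
together.

\subsection{Scope and Limitations}

The recursion is Thornton's and Lemma~\ref{lem:mult} is classical.  This paper
contributes the short self-contained derivation and the bound of
Proposition~\ref{prop:sharp}.  All bounds are in terms of the truth-table
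length, so they remain exponential in the number of variables, and no running
times were measured.  The asymptotic analysis of the independence approximation
and the study of locked netlists in~\cite{thornton2026} are separate results
and are not treated here.

\section{Conclusion}

The number of Boolean functions with any prescribed modified-Haar coefficients
follows from counting pairs of half fillings, and its fast evaluation follows
from halving polynomials modulo $2^N+1$.  These two steps prove Thornton's
theorem in full.  Packing the short entries of small blocks then brings the
cost down to $O(N\log N)$ operations on $N$-bit integers.

\end{document}
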